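# The Value of Conditioning in Meta-Learning with Log-Concave Linear Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Conditional* meta-learning lets the meta-parameters depend on the target task. It is usually motivated by multi-modal task distributions, and we ask whether multi-modality is necessary for it to help substantially. We study linear regression with task-independent, centered log-concave inputs and Gaussian noise of any variance, including zero. If the task distribution is log-concave, ridge regression with one shared bias and linear representation, given $Cm$ examples, is at least as accurate as every conditional meta-learner given $m$ examples. The constant $C$ is universal and nothing is lost in the risk, although at equal sample sizes the two excess risks can differ by a factor proportional to the dimension. For balanced mixtures of $K$ log-concave distributions, a factor of order $K$ can be necessary, and it is sufficient up to explicit error terms. For linear tasks with bounded Fisher information and gradient variance, we prove a similar comparison for a single preconditioned gradient step, with an explicit constant.

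## 1 Introduction

Optimization-based meta-learning uses past tasks to tune an inner algorithm, for example its initialization [12] or its representation [4], so that a new task can be learned from few examples. Conditional methods also adapt these meta-parameters to the target dataset [24, 26]. Wang, Demiris and Ciliberto [25] formalized this as risk minimization over maps $\tau$ from datasets to meta-parameters, and introduced the structured prediction estimator TASML. They observed that the best map is never worse than the best constant, and expected a substantial improvement on complex, for instance multi-modal, task distributions.

How large can this improvement be? Denevi, Pontil and Ciliberto [8, 9] showed that side information improves upper bounds on the risk, notably when tasks form clusters. A converse needs a lower bound against *all* conditioning functions. Since $\tau$ can compute the posterior mean, this means bounding the Bayes risk of a high-dimensional prior with dependent coordinates. The bound must also be precise. With few shots, even the Bayes learner may remove only a small part of the initial risk, and a bound that loses a constant factor cannot distinguish it from a learner that ignores the data.

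In this paper, we measure the value of conditioning in *shots*: how many examples does an unconditional meta-learner need to match the best conditional one? We model unimodality by log-concavity. This class includes Gaussian and Laplace distributions, Gibbs distributions of convex regularizers, and uniform distributions on convex bodies. For regression with centered log-concave inputs and Gaussian noise, we prove that a universal factor in shots suffices, in every dimension and at every noise level.

The closest earlier bounds come from estimation theory and convex geometry. The van Trees inequality [13] requires finite Fisher information for both the prior and the observations. Aras et al. [1] removed the first requirement for log-concave priors, in a bound on mutual information. For isotropic log-concave vectors in white noise, Guan's estimate [15] controls the initial decay of the Bayes risk, and it led to the solution of the slicing problem [18]. For random linear measurements, precise asymptotic results are available for priors with independent coordinates [14, 23]. To our knowledge, none of these yields a comparison in sample size for all log-concave priors. The main difficulty is the noiseless case, where each example has infinite Fisher information.

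We make four contributions: $i)$ a constant-factor bound on the value of conditioning for log-concave regression tasks, $ii)$ the order of this value for mixtures, up to error terms, $iii)$ an explicit constant for one-step adaptation under bounded Fisher information and gradient variance, and $iv)$ an inequality limiting what one exact random measurement reveals about a log-concave vector. Our main external tool is Letwin's bound for moment maps [19].

## 2 Background and Notation

**Linear tasks.** A task is a vector $w\in\mathbb R^d$ drawn from a meta-distribution $\mu$ with mean $\bar w$ and covariance $\Sigma$. An $m$-shot dataset $D=(x_i,y_i)_{i=1}^m$ has labels

$$y_i=\langle w,x_i\rangle+\sigma\xi_i,\qquad \sigma\ge0. \tag{1}$$

The inputs are i.i.d. with $\mathbb E\,xx^\top=I$. The noises are i.i.d., centered and of unit variance. Inputs, noises and task are independent. The excess risk of a predictor $f$ is $\mathbb E(f(x)-\langle w,x\rangle)^2$, which equals $\mathbb E|\hat w-w|^2$ for $f=\langle\hat w,\cdot\rangle$. Whitening the inputs preserves both the log-concavity of $\mu$ and the family of algorithms below, so it costs no generality.

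**Meta-learning.** The meta-parameters $\theta=(w_0,\Psi)$ consist of a bias $w_0\in\mathbb R^d$ and a linear representation $\Psi\in\mathbb R^{d\times d}$. As in [4, 25], the inner algorithm is ridge regression:

$$\mathrm{Alg}(\theta,D)=w_0+\Psi\hat a,\qquad \hat a=\operatorname*{argmin}_a\ \sum_i\big(y_i-\langle w_0+\Psi a,x_i\rangle\big)^2+\sigma^2|a|^2. \tag{2}$$

We take the minimizer of least norm if $\sigma=0$. The best unconditional excess risk with $n$ shots is

$$\mathcal R^{u}(n)=\inf_\theta\ \mathbb E\,|\mathrm{Alg}(\theta,D)-w|^2 .$$

Given the inputs, (2) is affine in the labels, and $\theta_*=(\bar w,\Sigma^{1/2})$ gives the best affine estimator. Thus $\theta_*$ attains the infimum for every $n$.

**Conditional meta-learning.** Following [25], we replace $\theta$ by a measurable function $\tau(D)$. With $m$ shots,

$$\mathcal R^{c}(m)=\inf_\tau\ \mathbb E\,|\mathrm{Alg}(\tau(D),D)-w|^2=\mathbb E\,\big|w-\mathbb E[w\mid D]\big|^2, \tag{3}$$

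since we may take $\tau(D)=(\mathbb E[w\mid D],0)$. This is the Bayes excess risk. No other inner algorithm or architecture can improve on it.

**Log-concavity.** A distribution is log-concave if it has a density $e^{-V}$ on an affine subspace, with $V$ convex and possibly infinite. Products, linear images and conditioning on linear measurements preserve this property. For $\Sigma$ with eigenvalues $\lambda_j$, we write

$$G(t)=G_\Sigma(t)=\operatorname{Tr}\,\Sigma(I+t\Sigma)^{-1}=\sum_j\frac{\lambda_j}{1+t\lambda_j}.$$

This function is convex and decreases to zero. The matrix norm $\|\cdot\|$ is the Hilbert–Schmidt norm.

## 3 The Value of Conditioning

### 3.1 Unimodal Task Distributions

One might first try to compare the two risks at the same number of shots. No dimension-free comparison of that kind holds.

**Proposition 1.** *Let $\mu$ be uniform on $[-1,1]^d$, with standard Gaussian inputs and $\sigma=0$. Then $\mathcal R^u(d-1)=1/3$, whereas $\mathcal R^c(d-1)\le 8/(d+2)$.*

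Our main result shows that this advantage, and every other advantage on a log-concave task distribution, is erased by a constant factor in shots.

**Theorem 1 (Value of conditioning).** *There is a universal constant $C$ with the following property. In model (1), let the inputs be centered and log-concave, the noise Gaussian, and $\mu$ log-concave. Then, for all $d\ge1$, $\sigma\ge0$ and $m\ge1$,*

$$\mathcal R^u(n)\le\mathcal R^c(m)\qquad\text{whenever } n\ge Cm.$$

Appendix C proves the theorem under weaker assumptions on inputs and noise. The constant we obtain is large, and we have not optimized it.

**Remark 1 (Connection with TASML).** Given $\mu$, the meta-training tasks are independent of the target task. Hence (3) bounds the excess risk of TASML from below for every kernel, filtering rule and number of meta-training tasks. Its competitor in Theorem 1 uses only the mean and covariance of $\mu$. The theorem concerns conditioning on the target dataset, and does not limit the value of additional side information.

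**Proof strategy.** We show that $G(t)$ separates the two risks. Ridge regression reaches risk $G(t)$ with a number of shots of order $1+t(\sigma^2+G(t))$. No learner goes below $G(t)$ with fewer than a small multiple of $t(\sigma^2+G(t))$ shots.

When the noise dominates, the second claim follows from a Bayesian Cramér–Rao inequality (Proposition B.1). Otherwise, we must show that the unlearned part of the task acts as noise, even for a learner that exploits all its nonlinear dependencies. We prove that one exact random label lowers the total variance of a log-concave vector with covariance $A$ by $O(\operatorname{Tr}A^2/\operatorname{Tr}A)$ (Proposition B.2). An auxiliary Gaussian observation of random precision then lets us iterate this bound (Proposition B.3).

### 3.2 Multi-modal Task Distributions

With several modes, the factor in shots can grow linearly in their number. Up to error terms, it grows no faster.

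**Theorem 2 (Mixtures).** *Let the inputs and noise be as in Theorem 1.*

*(a) There is a universal $C$ such that, if $\mu$ is a mixture of log-concave distributions, each of weight at least $1/K$, then for $m\ge1$ and $n\ge CKm$,*

$$\Big(1-\frac{CKm}{n}\Big)\mathcal R^u(n)\le\mathcal R^c(m)+\frac{CK\sigma^2}{n}.$$

*(b) For all $K\ge1$ and $m\ge2$, there is an equal mixture of $K$ Gaussians supported on subspaces, with Gaussian inputs and $\sigma=0$, such that $\mathcal R^c(m)=0$ and, for $n<K(m-1)$,*

$$\mathcal R^u(n)=\Big(1-\frac{n}{K(m-1)}\Big)\operatorname{Tr}\Sigma>0 .$$

## 4 A One-Step Algorithm

When each example carries bounded information, one gradient step suffices and the input distribution may be arbitrary.

**General linear tasks.** Let the input $x$ be independent of $w$, and let $\Phi(x)\in\mathbb R^{p\times d}$ be a feature matrix. We replace (1) by

$$\mathbb E[y\mid x,w]=\Phi(x)w,\qquad\mathbb E\,\Phi(x)^\top\Phi(x)=I .$$

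We keep the least-squares loss, so the Bayes excess risk is still the last expression in (3).

An observation with densities $p_w$ has *information at most $J$* if

$$\|\sqrt{p_w}-\sqrt{p_{w'}}\|_{L^2}^2\le \tfrac J4|w-w'|^2\qquad\text{for all }w,w'\in\operatorname{supp}\mu. \tag{4}$$

For smooth families on a convex set, this follows from a Fisher information matrix bounded by $JI$. Such bounds add over conditionally independent observations.

**Task adaptation.** We use one gradient step with a shared initialization $w_0$ and preconditioner $M$, in the spirit of [12, 22]:

$$\hat w=w_0+\frac Mn\sum_{i=1}^n\Phi(x_i)^\top\big(y_i-\Phi(x_i)w_0\big). \tag{5}$$

**Theorem 3 (One step).** *Let $\mu$ be log-concave. Suppose that one example has information at most $J$, and that for some $v>0$,*

$$\mathbb E\operatorname{Cov}\big(\Phi(x)^\top(y-\Phi(x)\bar w)\mid w\big)\preceq vI .$$

*If $n\ge3Jvm$, then (5) with $w_0=\bar w$ and $M=\Sigma(\Sigma+\frac vnI)^{-1}$ has excess risk at most that of every learner with $m$ shots.*

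**Examples.** In binary classification, suppose that $\mathbb P(y=1\mid x,w)=\Phi(x)w\in[\delta,1-\delta]$. We can take $J=1/(\delta(1-\delta))$ and $v=1/4$. For $\delta=0.1$, nine times as many shots suffice, whatever the features and the input distribution. When estimating class prototypes from observations $y=w+\sigma\xi$ with $\xi\sim N(0,I)$ and $\sigma>0$, we have $Jv=1$, and the factor is three.

## 5 Conclusion and Future Works

For linear regression with task-independent, centered log-concave inputs and Gaussian noise, we showed that conditioning can save more than a constant factor of shots only if the task distribution is not log-concave. For balanced mixtures, the possible saving scales with the number of modes, up to the error terms of Theorem 2.

Our results compare optimal meta-parameters under the least-squares loss. They do not address how many tasks are needed to learn those parameters. The best constant in Theorem 1, task-dependent input distributions and nonlinear representations remain open.

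---

# Supplementary Material

- Appendix A recalls moment maps and proves two estimates for them.
- Appendix B proves the lower bounds for conditional meta-learning.
- Appendix C proves the upper bound for ridge regression and deduces the main results.

## A Moment Maps

### A.1 Known Results

Call a centered log-concave law *regular* if it has density $e^{-V}$ on a bounded open convex set, with $V$ smooth and convex near the closure of that set. Every centered log-concave law is a limit of regular ones in the Wasserstein distance $W_2$: convolve with a small Gaussian, restrict to a large ball and recenter.

For a regular law, there is a smooth convex function $\varphi$ on $\mathbb R^d$ such that $e^{-\varphi}$ is a probability density and $w=\nabla\varphi(z)$ has the given law when $z\sim e^{-\varphi}$. Its Hessian $H=\nabla^2\varphi$ is positive definite and bounded [7, 16]. We write $\partial_i$ for derivatives in $z$. Integration by parts gives

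$$\mathbb E\,\partial_if=\mathbb E\,w_if \tag{A.1}$$

for bounded $C^1$ functions $f$ with integrable gradient. In particular, $\mathbb EH=\Sigma$. The matrix $H$ is Fathi's Stein kernel [11].

The operator $\mathcal Lf=\operatorname{Tr}(H^{-1}\nabla^2f)-\langle\nabla V(w),\nabla f\rangle$ satisfies $\mathbb E f\mathcal Lg=\mathbb E g\mathcal Lf$ for smooth $f,g$, one of which has compact support. Applied entrywise to $H$, it satisfies

$$\mathcal LH\succeq Q-H,\qquad Q_{ij}=\operatorname{Tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH). \tag{A.2}$$

See [16] and [19, Lemma 2.4].

We use two results of Letwin [19, Theorems 2.5 and 1.2], rewritten for general covariance by a linear change of variables. For regular laws and symmetric matrices $M$,

$$\mathbb E\operatorname{Tr}(MHMH)\le2\operatorname{Tr}(M\Sigma M\Sigma). \tag{A.3}$$

For every centered log-concave $w$,

$$\operatorname{Var}|w|^2\le8\operatorname{Tr}\Sigma^2. \tag{A.4}$$

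The latter is a quadratic case of the Kannan–Lovász–Simonovits conjecture. We do not need the general case, for which see [5].

### A.2 Two Estimates

Both lemmas concern regular laws. Set

$$U=(I+H)^{-1},\qquad B=I-U=UH,\qquad\Xi=\sum_{i,j,k}\partial_kU_{ij}\,\partial_jU_{ik}.$$

The first proof applies $\mathcal L$ to a spectral function of $H$, in the spirit of [17, 19].

**Lemma A.1.** *We have $\Xi\ge0$ and $\mathbb E\,\Xi\le\frac13\mathbb E\operatorname{Tr}B^3$. The third derivatives of $\varphi$ are square integrable.*

*Proof.* At a given point, work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Put $b_i=h_i/(1+h_i)$ and $\gamma_{ijk}=(\partial_{ijk}\varphi)^2/(h_ih_jh_k)$. The array $\gamma$ is symmetric and nonnegative. Since $\partial_kU=-U(\partial_kH)U$,

$$\Xi=\sum_{i,j,k}\frac{(\partial_{ijk}\varphi)^2}{(1+h_i)^2(1+h_j)(1+h_k)}=\sum_{i,j,k}\gamma_{ijk}\,b_i(1-b_i)b_jb_k. \tag{A.5}$$

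Let $p(h)=h^3/(1+h)^3$, choose $f$ with $hf'(h)=p(h)$, and set $F=\operatorname{Tr}f(H)$. Then $F$ is smooth and bounded, and $f'\ge0$. Writing square brackets for divided differences, the chain rule and (A.2) give

$$\mathcal LF\ge-\operatorname{Tr}B^3+\sum_{i,j,k}\gamma_{ijk}\big(p(h_i)+h_ih_jf'[h_i,h_j]\big).$$

The expression in parentheses equals

$$h_i\,p[h_i,h_j]=b_i(1-b_j)(b_i^2+b_ib_j+b_j^2)\ge3b_i^2\,b_j(1-b_j).$$

Symmetrizing in $i,k$ and using $b_i^2+b_k^2\ge2b_ib_k$, we obtain $\mathcal LF\ge3\Xi-\operatorname{Tr}B^3\ge-d$.

It remains to check that $\mathbb E\mathcal LF\le0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Choose a smooth $\psi$ that vanishes on $[3,\infty)$, with $\psi'$ bounded and $\psi''\ge|\chi''|$. Since $\varphi$ tends to infinity, $\chi(\varphi/r)$ and $\psi(\varphi/r)$ have compact support.

The function $\mathcal L\varphi=d-\langle\nabla V(w),w\rangle$ is bounded. Therefore $\mathbb E\mathcal L[\psi(\varphi/r)]=0$ implies

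$$r^{-2}\,\mathbb E\big[\psi''(\varphi/r)\langle H^{-1}w,w\rangle\big]=O(1/r).$$

It follows that $\mathbb E|\mathcal L[\chi(\varphi/r)]|=O(1/r)$. Thus $\mathbb E[\chi(\varphi/r)\mathcal LF]=\mathbb E[F\mathcal L[\chi(\varphi/r)]]\to0$ as $r\to\infty$, and Fatou's lemma gives $\mathbb E\mathcal LF\le0$.

Square integrability now follows from (A.5), because $H$ is bounded. ∎

A trace covariance bound of the next kind appears in [20]. We include a proof.

**Lemma A.2.** $\operatorname{Var}(\operatorname{Tr}H)\le10\operatorname{Tr}\Sigma^2$.

*Proof.* Apply (A.1) to the components of the vector fields $w\operatorname{Tr}H$, $Hw$ and $|w|^2w$, and sum over components:

$$\begin{aligned}
\mathbb E(\operatorname{Tr}H)^2+\mathbb E\langle w,\nabla\operatorname{Tr}H\rangle&=\mathbb E|w|^2\operatorname{Tr}H,\\
\mathbb E\operatorname{Tr}H^2+\mathbb E\langle w,\nabla\operatorname{Tr}H\rangle&=\mathbb E\,w^\top Hw,\\
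\mathbb E|w|^2\operatorname{Tr}H+2\,\mathbb E\,w^\top Hw&=\mathbb E|w|^4 .
\end{aligned}$$

Hence $\mathbb E(\operatorname{Tr}H)^2=\mathbb E\operatorname{Tr}H^2+\mathbb E|w|^4-3\,\mathbb E\,w^\top Hw$. Drop the last term, subtract $(\operatorname{Tr}\Sigma)^2$, and use (A.3) and (A.4). ∎

## B Lower Bounds for Conditional Meta-learning

For model (1), we make two assumptions with a parameter $\kappa\ge1$.

**Assumption 1.** For every symmetric matrix $M$, unit vector $u$ and $\varepsilon>0$,

$$\operatorname{Var}(x^\top Mx)\le\kappa\|M\|^2,\qquad\mathbb P(|\langle u,x\rangle|\le\varepsilon)\le\kappa\varepsilon .$$

Centered log-concave inputs satisfy this with $\kappa=8$. The first bound is [19, Theorem 1.2]. The second holds because a one-dimensional log-concave density of unit variance is at most $1$.

Assumption 1 gives $\mathbb E\langle u,x\rangle^4\le1+\kappa$. By Cauchy–Schwarz, for every $P\succeq0$,

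$$\mathbb E\big[(x^\top Px)\,xx^\top\big]\preceq(1+\kappa)(\operatorname{Tr}P)\,I. \tag{B.1}$$

**Assumption 2.** The noise $\xi$ has a density with Fisher information at most $\kappa$.

This covers Gaussian, logistic and Laplace noise. When $\sigma>0$, it implies that $m$ examples have information at most $\kappa m/\sigma^2$ in the sense of (4).

### B.1 Observations with Bounded Information

The first bound needs neither assumption. Its first step is the optimal-bias method [3], and its second is a weighted van Trees argument [13] with weights supplied by the moment map.

**Proposition B.1.** *Let $w$ be log-concave, and let an observation have information at most $t>0$. Every estimator satisfies $\mathbb E|\hat w-w|^2\ge G(3t)$.*

*Proof.* After centering, rescaling and projecting onto the affine hull of the support, we may assume that $\bar w=0$, $t=1$ and $\mu$ has a density. By truncation, we may assume that $\hat w$ is bounded. Let $g(w)=\mathbb E[\hat w\mid w]$. Then

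$$g_i(w')-g_i(w)=\int(\hat w_i-g_i(w))(\sqrt{p_{w'}}-\sqrt{p_w})(\sqrt{p_{w'}}+\sqrt{p_w}).$$

By Cauchy–Schwarz and (4), $g$ is Lipschitz and $|\nabla g_i(w)|^2\le\operatorname{Var}(\hat w_i\mid w)$ almost everywhere. It therefore suffices to prove

$$\mathbb E|w-g(w)|^2+\mathbb E\|\nabla g(w)\|^2\ge G(3). \tag{B.2}$$

By extension and mollification, we may take $g$ smooth and bounded on $\mathbb R^d$, with bounded gradient. Both sides are then continuous in $W_2$, so we may take $\mu$ regular.

Define $\zeta_i=\sum_j(U_{ij}w_j-\partial_jU_{ij})$. Integration by parts gives

$$\mathbb E\langle\zeta,w-g(w)\rangle=\mathbb E\operatorname{Tr}B-\mathbb E\langle B,\nabla g\rangle,\qquad
\mathbb E|\zeta|^2=\mathbb E\operatorname{Tr}(UHU)+\mathbb E\,\Xi .$$

The second identity applies, to each row $X$ of $U$, the formula

$$\mathbb E(\langle X,w\rangle-\operatorname{div}X)^2=\mathbb E\,X^\top HX+\mathbb E\sum_{j,k}\partial_kX_j\,\partial_jX_k .$$

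This formula holds for compactly supported smooth fields. It extends by cutoff to the rows of $U$, which are bounded and have square integrable derivatives by Lemma A.1.

Now use $|w-g|^2\ge2\langle\zeta,w-g\rangle-|\zeta|^2$ and $\|\nabla g\|^2\ge2\langle B,\nabla g\rangle-\operatorname{Tr}B^2$. Since $UHU=B-B^2$, the left side of (B.2) is at least

$$\mathbb E\operatorname{Tr}B-\mathbb E\,\Xi\ \ge\ \mathbb E\operatorname{Tr}\big(B-\tfrac13B^3\big)\ \ge\ \mathbb E\operatorname{Tr}H\big(I+\tfrac32H\big)^{-1}.$$

The last step uses $b-b^3/3\ge b/(1+b/2)$ on $[0,1]$.

Let $W=I+\frac32H$. For symmetric $M$, expanding $\|W^{-1/2}H^{1/2}-W^{1/2}MH^{1/2}\|^2\ge0$ yields

$$\operatorname{Tr}HW^{-1}\ge2\operatorname{Tr}MH-\operatorname{Tr}M^2H-\tfrac32\operatorname{Tr}(MHMH).$$

Take $M=(I+3\Sigma)^{-1}$. By (A.3), the expectation of the right side is at least $G(3)$. ∎

### B.2 One Noiseless Example

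Throughout, $\operatorname{Tr}A^2/\operatorname{Tr}A$ is read as $0$ when $A=0$.

**Proposition B.2.** *Let $w$ be log-concave with covariance $A$. Let $x$ be independent of $w$, with $\mathbb Exx^\top=I$, and satisfy Assumption 1. With $c_1=100(3+\kappa)$,*

$$\Gamma:=\operatorname{Tr}A-\mathbb E\operatorname{Tr}\operatorname{Cov}\big(w\mid x,\langle w,x\rangle\big)\le c_1\frac{\operatorname{Tr}A^2}{\operatorname{Tr}A}.$$

*Proof.* Assume that $w$ is centered and $A\ne0$. Put $y=\langle w,x\rangle$, $\rho=\operatorname{Tr}A$ and $\varepsilon=\operatorname{Tr}A^2/\rho^2$. We have

$$\Gamma=\mathbb E\big|\mathbb E[w\mid x,y]\big|^2=\sup_F\big\{2\,\mathbb E\langle w,F(x,y)\rangle-\mathbb E|F(x,y)|^2\big\},$$

where $F$ ranges over bounded continuous maps. Thus $\Gamma$ is lower semicontinuous in $W_2$, and we may assume that the law of $w$ is regular.

*Step 1: a conditional identity.* Fix $x$ and let $q=x^\top Hx$. For a smooth compactly supported $f:\mathbb R\to\mathbb R$, apply (A.1) first in the direction $e_i$ and then in the direction $x$:

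$$\begin{aligned}
\mathbb E[w_i\,q\,f(y)]&=\mathbb E\big[\nabla^3\varphi(e_i,x,x)f(y)+q\,(Hx)_if'(y)\big],\\
\mathbb E[y\,(Hx)_if(y)]&=\mathbb E\big[\nabla^3\varphi(e_i,x,x)f(y)+(Hx)_i\,q\,f'(y)\big].
\end{aligned}$$

Lemma A.1 supplies the required integrability. The right sides agree, by the same cancellation as in the classical Piola identity. Hence $\mathbb E[qw-yHx\mid x,y]=0$, and

$$\mathbb E[w\mid x,y]=\frac1\rho\,\mathbb E\big[(\rho-q)w+yHx\mid x,y\big]. \tag{B.3}$$

No derivative of the test function remains. This is why the label needs no noise.

*Step 2: bounded tasks.* Suppose that $|w|\le R$. By Assumption 1, Lemma A.2 and (A.3),

$$\mathbb E(q-\rho)^2\le\operatorname{Var}(\operatorname{Tr}H)+\kappa\,\mathbb E\operatorname{Tr}H^2\le(10+2\kappa)\operatorname{Tr}A^2 .$$

By (B.1) and (A.3), $\mathbb E\,y^2|Hx|^2\le2(1+\kappa)R^2\operatorname{Tr}A^2$. Jensen's inequality in (B.3) now gives

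$$\Gamma\le8(3+\kappa)R^2\,\frac{\operatorname{Tr}A^2}{(\operatorname{Tr}A)^2}. \tag{B.4}$$

*Step 3: truncation.* If $\varepsilon>1/200$, then $\Gamma\le\rho\le200\varepsilon\rho$ and we are done. Otherwise, let $\mathcal B=\{|w|^2<2\rho\}$ and $p=\mathbb P(\mathcal B)$. Outside $\mathcal B$ we have $|w|^2\le2(|w|^2-\rho)^2/\rho$. By (A.4),

$$1-p\le8\varepsilon\le0.04,\qquad\mathbb E|w|^2\mathbf 1_{\mathcal B^c}\le16\varepsilon\rho .$$

Let $a'$ and $A'$ be the mean and covariance given $\mathcal B$. Since $pa'=-\mathbb E\,w\mathbf 1_{\mathcal B^c}$, we have $p|a'|^2\le16\varepsilon\rho(1-p)/p\le\varepsilon\rho$. Therefore

$$p\operatorname{Tr}A'\ge(1-17\varepsilon)\rho\ge0.9\rho,\qquad pA'\preceq A .$$

The conditional law of $w-a'$ is regular and satisfies $|w-a'|^2\le8\rho$. By (B.4), its variance reduction $\Gamma'$ is at most $80(3+\kappa)\varepsilon\rho$.

Revealing $\mathbf 1_{\mathcal B}$ cannot increase the Bayes risk, so $\rho-\Gamma\ge p(\operatorname{Tr}A'-\Gamma')$. Thus $\Gamma\le17\varepsilon\rho+\Gamma'\le c_1\varepsilon\rho$. ∎

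### B.3 Many Examples

We use two standard facts about observing a log-concave vector through $Y_r=rw+\beta_r$, where $\beta$ is an independent Brownian motion [10, 18]. First, the posterior at time $r$ is log-concave, and its covariance $A(r)$ is at most $I/r$ by the Brascamp–Lieb inequality [6]. Second,

$$\frac{d}{dr}\,\mathbb E\operatorname{Tr}A(r)=-\mathbb E\operatorname{Tr}A(r)^2. \tag{B.5}$$

Auxiliary Gaussian observations are also a basic device in the interpolation method [2].

**Proposition B.3.** *Under Assumptions 1 and 2, let $\mu$ be log-concave and $m\ge1$. With $c_2=240000\,c_1$, every $t>0$ satisfies*

$$t\big(\sigma^2+G(t)\big)\ge c_2m\quad\Longrightarrow\quad\mathcal R^c(m)\ge G(t).$$

*Proof.* If $t\sigma^2\ge c_2m/2$, then $t\ge3\kappa m/\sigma^2$ and Proposition B.1 applies. Otherwise, put $s=t/12$ and $g=G(s)$, so that $sg\ge10^4c_1m$. We may assume that $\bar w=0$. We may also give the learner noiseless labels, from which it can simulate noisy ones.

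Let $T=s(1+E)$, where $E$ is an independent standard exponential variable. Let $\mathcal F_j$ be generated by the first $j$ noiseless examples, $T$, and $(Y_r)_{r\le T}$. Define

$$A_j=\operatorname{Cov}(w\mid\mathcal F_j),\qquad\Delta_j=g-\mathbb E\operatorname{Tr}A_j .$$

The posterior given $\mathcal F_j$ is log-concave, $A_j\preceq I/s$, and $\Delta_j$ is nondecreasing in $j$. We show that $\Delta_j$ grows slowly.

*Step 1: the initial value.* Let $\bar A=\Sigma(I+s\Sigma)^{-1}$. The Bayes risk given $(Y_{r'})_{r'\le r}$ lies between $G(3r)$ and $G(r)$, by Proposition B.1 and by linear estimation. Since $G$ is convex and $\mathbb ET=2s$,

$$\Delta_0\le G(s)-G(6s). \tag{B.6}$$

In the other direction,

$$\Delta_0\ge\mathbb P(T\ge2s)\big(G(s)-G(2s)\big)\ge\frac s6\operatorname{Tr}\bar A^2. \tag{B.7}$$

*Step 2: the squared posterior covariance.* Let $u_j(r)$ be the Bayes risk given $j$ noiseless examples and $Y$ up to time $r$. Apply (B.5) conditionally on the examples and integrate by parts. Since $u_j(s)\le g$,

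$$\mathbb E\operatorname{Tr}A_j^2=-\int_s^\infty u_j'(r)\frac{e^{-(r-s)/s}}s\,dr=\frac{u_j(s)-\mathbb E\,u_j(T)}s\le\frac{\Delta_j}s. \tag{B.8}$$

*Step 3: the posterior trace is rarely small.* The residual $e=w-\bar AY_s$ is centered and log-concave, with covariance $\bar A$. Set $Z=\mathbb E[|e|^2\mid\mathcal F_j]$. Then $Z\ge\operatorname{Tr}A_j$, $\mathbb EZ=g$, and $\operatorname{Var}Z\le8\operatorname{Tr}\bar A^2$ by (A.4). The inequalities of Markov and Chebyshev give

$$\begin{aligned}
\mathbb P(\operatorname{Tr}A_j<g/2)&\le\mathbb P(Z-\operatorname{Tr}A_j>g/4)+\mathbb P(Z<3g/4)\\
&\le\frac{4\Delta_j}g+\frac{128\operatorname{Tr}\bar A^2}{g^2}\ \le\ \frac{772\,\Delta_j}g .
\end{aligned} \tag{B.9}$$

The last step uses (B.7) and $sg\ge1$.

*Step 4: iteration.* The next input is independent of $(w,\mathcal F_j)$, so Proposition B.2 applies to the posterior. We always have $\operatorname{Tr}A_j^2/\operatorname{Tr}A_j\le1/s$. Splitting according to whether $\operatorname{Tr}A_j\ge g/2$, and using (B.8) and (B.9), we obtain

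$$\Delta_{j+1}-\Delta_j\le c_1\,\mathbb E\frac{\operatorname{Tr}A_j^2}{\operatorname{Tr}A_j}\le\frac{774\,c_1}{sg}\,\Delta_j .$$

Hence $\Delta_m\le e^{0.0774}\Delta_0\le1.1\,\Delta_0$. By (B.6),

$$\mathcal R^c(m)\ge g-\Delta_m\ge G(6s)-\tfrac1{10}\big(G(s)-G(6s)\big).$$

Finally,

$$\begin{aligned}
G(6s)-G(12s)&=\sum_j\frac{6s\lambda_j^2}{(1+6s\lambda_j)(1+12s\lambda_j)}\\
&\ge\frac1{10}\sum_j\frac{5s\lambda_j^2}{(1+6s\lambda_j)(1+s\lambda_j)}=\frac{G(s)-G(6s)}{10}.
\end{aligned}$$

Therefore $\mathcal R^c(m)\ge G(12s)=G(t)$. ∎

## C Proofs of the Main Results

### C.1 An Upper Bound for Ridge Regression

We use the following case of [21, Theorem 4]. Suppose that a vector $x\in\mathbb R^k$ has $\mathbb Exx^\top=I$ and satisfies the second bound of Assumption 1. If $\widehat S$ is its empirical second moment matrix over $n_1\ge6k$ independent copies, then

$$\mathbb P\big(\lambda_{\min}(\widehat S)\le u\big)\le(c_\kappa u)^{n_1/6}\qquad\text{for }u\in(0,1),$$

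where $c_\kappa$ depends only on $\kappa$. If also $n_1\ge18$, it follows that $\mathbb E\lambda_{\min}(\widehat S)^{-2}$ is bounded in terms of $\kappa$.

**Proposition C.1.** *Under Assumption 1, there is $c_3\ge1$, depending only on $\kappa$, such that for every $\mu$ with finite second moment and every $t>0$,*

$$n\ge c_3\big(1+t(\sigma^2+G(t))\big)\quad\Longrightarrow\quad\mathcal R^u(n)\le G(t).$$

*Proof.* Assume that $\bar w=0$ and $\Sigma\ne0$. Let $\hat w_j$ be the output of $\mathrm{Alg}(\theta_*,\cdot)$ on $j$ examples, and set $P_j=\mathbb E(w-\hat w_j)(w-\hat w_j)^\top$. Among estimators that are affine in the labels given the inputs, $\hat w_j$ minimizes this matrix in the positive semidefinite order. In particular, $P_{j+1}\preceq P_j\preceq\Sigma$.

*Step 1: a coarse bound.* Let $k$ be the number of eigenvalues above $1/t$, and let $\Sigma'$ be the part of $\Sigma$ on the remaining eigenvectors. Then $k\le2tG(t)$ and $\operatorname{Tr}\Sigma'\le2G(t)$.

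With $n_1=6k+18$ examples, fit ordinary least squares on the top $k$ eigenvectors and set the other coordinates to zero. Let $\widehat S$ be the empirical second moment of the projected inputs. This gives

$$\operatorname{Tr}P_{n_1}\le\operatorname{Tr}\Sigma'+\mathbb E\Big[\lambda_{\min}(\widehat S)^{-1}\Big(\sigma^2+\frac1{n_1}\sum_{i\le n_1}x_i^\top\Sigma'x_i\Big)\Big],$$

where the second term is absent if $k=0$. The inner parenthesis has $L^2$ norm at most $\sigma^2+\sqrt{1+\kappa}\operatorname{Tr}\Sigma'$. By Cauchy–Schwarz, there is $c$, depending only on $\kappa$, such that

$$(1+\kappa)\operatorname{Tr}P_j+\sigma^2\le r:=c\,(\sigma^2+G(t))\qquad\text{for all }j\ge n_1 .$$

*Step 2: refinement.* For $j\ge n_1$, compare $\hat w_{j+1}$ with

$$\hat w_j+r^{-1}P_jx_{j+1}\big(y_{j+1}-\langle\hat w_j,x_{j+1}\rangle\big).$$

Expanding its error and using (B.1), we get

$$P_{j+1}\preceq P_j-P_j^2/r\preceq P_j(I+P_j/r)^{-1}.$$

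The map $P\mapsto P(I+P/r)^{-1}$ is operator monotone, and its $\ell$-th iterate is $P\mapsto P(I+\ell P/r)^{-1}$. Thus $\operatorname{Tr}P_{n_1+\ell}\le G(\ell/r)$. Taking $\ell=\lceil rt\rceil$ proves the claim. ∎

### C.2 Unimodal Distributions and Mixtures

The next statement contains Theorems 1 and 2(a), which correspond to $\kappa=8$.

**Theorem C.2.** *Under Assumptions 1 and 2, let $C=4c_3(c_2+1)$, which depends only on $\kappa$, and let $m\ge1$.*

*(i) If $\mu$ is log-concave and $n\ge Cm$, then $\mathcal R^u(n)\le\mathcal R^c(m)$.*

*(ii) If $\mu=\sum_kp_k\mu_k$, with every $\mu_k$ log-concave and $p_k\ge1/K$, and $n\ge CKm$, then*

$$(1-CKm/n)\,\mathcal R^u(n)\le\mathcal R^c(m)+CK\sigma^2/n .$$

*Proof.* In both cases $n\ge2c_3$. The function $h(t)=t(\sigma^2+G(t))$ is continuous, with $h(0)=0$. If $h(t)<n/(2c_3)$ for all $t$, Proposition C.1 gives $\mathcal R^u(n)\le\inf_tG(t)=0$, and there is nothing to prove. Otherwise, choose $t$ with $h(t)=n/(2c_3)$. Proposition C.1 gives $\mathcal R^u(n)\le G(t)$.

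For (i), we have $h(t)\ge c_2m$, so Proposition B.3 gives $G(t)\le\mathcal R^c(m)$.

For (ii), let $\Sigma_k$, $G_k$ and $\mathcal R^c_k$ refer to $\mu_k$. Revealing the component shows that $\mathcal R^c(m)\ge\sum_kp_k\mathcal R_k^c(m)$.

The matrix $\Sigma$ is the sum of $\sum_kp_k\Sigma_k$ and the covariance of the component means, which has rank at most $K$. Also, $G_{P+P'}\le G_P+G_{P'}$ for $P,P'\succeq0$, because matrix inversion reverses order. Hence

$$G(t)\le\sum_kp_kG_k(p_kt)+K/t. \tag{C.1}$$

Suppose first that $G(t)\le\sigma^2$. Then $1/t\le4c_3\sigma^2/n$, and $p_kt\sigma^2\ge n/(4c_3K)\ge c_2m$. Proposition B.3 gives $G_k(p_kt)\le\mathcal R^c_k(m)$ for every $k$. By (C.1),

$$G(t)\le\mathcal R^c(m)+CK\sigma^2/n .$$

Suppose next that $G(t)>\sigma^2$, so that $1/t\le4c_3G(t)/n$. For each $k$, either Proposition B.3 applies to $\mu_k$ at $p_kt$, or $G_k(p_kt)\le c_2m/(p_kt)$. In both cases, $G_k(p_kt)\le\mathcal R_k^c(m)+c_2m/(p_kt)$. By (C.1),

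$$G(t)\le\mathcal R^c(m)+\frac{(c_2+1)Km}t\le\mathcal R^c(m)+\frac{CKm}n\,G(t).$$

Each of the two cases implies (ii). ∎

### C.3 One-Step Adaptation

*Proof of Theorem 3.* Put $t=n/v$. With $w_0=\bar w$, the empirical average in (5) equals $w-\bar w+\eta$, where $\mathbb E[\eta\mid w]=0$ and $\mathbb E\eta\eta^\top\preceq I/t$. Since $M=t\Sigma(I+t\Sigma)^{-1}$,

$$\mathbb E|\hat w-w|^2\le\operatorname{Tr}(I-M)\Sigma(I-M)+\frac{\operatorname{Tr}M^2}t=G(t)\le G(3Jm).$$

A dataset of $m$ examples has information at most $Jm$. By Proposition B.1, its Bayes excess risk is at least $G(3Jm)$. ∎

### C.4 The Two Examples

Both examples have Gaussian inputs, $\sigma=0$ and $\Sigma=\lambda I$ for some $\lambda>0$. The best affine estimator is then the orthogonal projection of $w$ onto the span of the inputs, so

$$\mathcal R^u(n)=\lambda(d-n)\qquad\text{for }n\le d. \tag{C.2}$$

*Proof of Proposition 1.* Here $\lambda=1/3$, and (C.2) gives the first claim. Let $e$ be a unit vector orthogonal to the $d-1$ inputs, with a random sign. It is uniform on the sphere and independent of $w$.

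The posterior is uniform on the chord of the cube through $w$ in the direction $e$. The distances $\ell_\pm$ from $w$ to the ends of this chord satisfy

$$\mathbb P(\ell_\pm>r\mid e)=\prod_i(1-r|e_i|/2)_+\le\exp(-r|e|_1/2).$$

Thus $\mathbb E[\ell_\pm^2\mid e]\le8/|e|_1^2$. The posterior variance is $(\ell_++\ell_-)^2/12$, and Hölder's inequality gives $|e|_1^{-2}\le\sum_ie_i^4$. Therefore

$$\mathcal R^c(d-1)\le\frac83\,\mathbb E\sum_ie_i^4=\frac8{d+2}.\qquad∎$$

*Proof of Theorem 2(b).* Split $d=K(m-1)$ coordinates into $K$ blocks of size $m-1$, and let $\mu_k$ be the standard Gaussian on block $k$. Then $\Sigma=I/K$, and (C.2) gives the stated value of $\mathcal R^u(n)$.

With $m$ examples, the columns of the design matrix in each block almost surely span a hyperplane of $\mathbb R^m$. The label vector is nonzero and lies in the hyperplane of the true block. Every other hyperplane is uniformly distributed and independent of that vector, so almost surely does not contain it. The labels therefore identify the block and then determine $w$. Hence $\mathcal R^c(m)=0$. ∎
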